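# Anderson-Type Acceleration of Proximal Coordinate Descent: The Optimal Global Rate via Fractional Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson acceleration is widely applied to cyclic proximal coordinate descent, but on nonsmooth problems its known guarantees show no gain over the underlying iteration. We determine how much can be gained by extrapolating whole sweeps. Consider a convex quadratic plus arbitrary closed convex functions of $N$ blocks. We prove that the best worst-case objective error after $k\ge N$ sweeps, starting at distance $R$ from the solution set, is $N^2R^2/k^{1+2/N}$ up to absolute constants. The lower bound applies to every method that forms affine combinations of past iterates, whatever its memory and safeguards. The upper bound is attained by a momentum of fractional order $2/N$, which can also serve as a safeguard for Anderson steps. It is global and requires no active manifold, non-degeneracy or contraction. For nonquadratic $\mathcal C^2$ couplings, we obtain the optimal local linear rate under quadratic growth alone.

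## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\;F(x):=f(x)+\sum_{i=1}^N g_i(x_i),\tag{1}$$

where $x=(x_1,\dots,x_N)$ has $N\ge2$ blocks, $f$ is smooth and convex, and each $g_i$ is proper, closed and convex. The coupling $f$ is quadratic for the Lasso, the group Lasso, nonnegative least squares, the dual support vector machine, and the dual problem behind Dykstra's algorithm. One cyclic sweep of proximal coordinate descent (PCD) defines a mapping $H$, and (1) becomes

$$\text{find } x\in\mathbb R^n \text{ with } x=H(x).$$

Anderson acceleration [2] treats $H$ as a black box and replaces the next iterate by an affine combination of earlier ones. Li, Bai, Wang and Wang [1] showed that $H$ is smooth near a non-degenerate solution with an active manifold. Assuming that $H$ is a contraction and that the Anderson weights stay bounded, they deduced local R-linear convergence from the theorem of Toth and Kelley [3]. The resulting factor is no better than the contraction factor of $H$. They also point out that the safeguarded variants used in practice lack complexity guarantees.

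Bertrand and Massias [4] observed large speedups from Anderson extrapolation of PCD. They identified the nonsymmetry of the sweep as the obstacle to a proof, and they obtained an accelerated rate for quadratics after symmetrizing the sweep. Bounds for nonsymmetric iterations in terms of the numerical range appear in [5]. Recent work studies the local speed of windowed Anderson acceleration [6], its global behavior [7, 8], and its minimax rate for the proximal point method [9].

Plain PCD has rate $O(1/k)$ on problems with bounded level sets [10, 11], and it can be slower than its randomized version by a factor of order $N^2$ [12]. For two blocks and quadratic coupling, Chambolle and Pock [13] showed that extrapolating the sweep gives $O(1/k^2)$. Their argument rewrites the sweep as a proximal gradient step, which is special to $N=2$. For more blocks, $O(1/k^2)$ is available if the sweep is replaced by full gradient steps [14], random block steps [15], or cyclic dual averaging with gradient corrections [16]. Numerical evidence indicates that the scheme of [15] loses this rate in cyclic order [17]. To our knowledge, it was not known whether any extrapolation of the unmodified sweep improves on $1/k$ for nonsmooth problems with $N\ge3$.

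**Contributions.** Let $\mathcal E(N,k)$ be the smallest worst-case value of $(F(x^k)-F^*)/\operatorname{dist}(x^0,X^*)^2$ that an extrapolation method can guarantee after $k$ sweeps. Here $F^*$ and $X^*$ are the optimal value and the solution set. The worst case is over all problems (1) with quadratic $f$, normalized as in Section 2.1. Our main result is

$$\frac1{2400}\,\frac{N^2}{k^{1+2/N}}\;\le\;\mathcal E(N,k)\;\le\;540\,\frac{N^2}{k^{1+2/N}}\qquad(k\ge N\ge2).\tag{2}$$

The principal part is the upper bound (Theorem 3.1). It holds for arbitrary convex $g_i$, where $H$ is nonlinear and polynomial approximation does not apply, and it can be attained with $O(\log^2(Nk))$ stored vectors. The lower bound (Theorem 4.1) already holds with $g_i=0$. Thus nonsmooth terms cost only an absolute constant, and the rate $1/k^2$ is impossible from three blocks on. Theorem 5.1 gives the optimal local rate for general $\mathcal C^2$ couplings. It also shows that restarted Anderson extrapolation attains this rate when $H$ is locally smooth, as it is after identification. Table 1 summarizes the comparison.

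| | Setting | Guarantee |
|---|---|---|
| [1] | active manifold, non-degeneracy, contraction | local, no speedup |
| [4] | quadratic $F$, symmetrized sweep | accelerated linear rate |
| [13] | quadratic $f$, nonsmooth $g_i$, $N=2$ | global, $O(k^{-2})$ |
| Theorems 3.1, 4.1 | quadratic $f$, nonsmooth $g_i$, any $N$ | global, $\Theta(N^2k^{-1-2/N})$ |
| Theorems 4.1, 5.1 | $\mathcal C^2$ convex $f$, nonsmooth $g_i$, growth constant $\mu$ | local, $\Theta((N^2/\mu)^{N/(N+2)})$ sweeps per digit |

*Table 1: Guarantees for extrapolated cyclic sweeps.*

## 2 Notation and preliminaries

Throughout, $\nu:=2/N$ and $d(x):=\operatorname{dist}(x,X^*)$. Norms are Euclidean, and $\|v\|_A^2:=\langle Av,v\rangle$ for $A\succeq0$. For a scalar sequence $(q_j)_{j\ge0}$ and a sequence $(\xi^k)_{k\ge0}$, we write $(q*\xi)^k:=\sum_{j=0}^kq_j\xi^{k-j}$. We say that $F$ has *quadratic growth* with constant $\mu>0$ on a set if, on that set,

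$$F(x)-F^*\ge\tfrac\mu2\,d(x)^2.\tag{3}$$

### 2.1 Proximal coordinate descent

The following assumption is in force throughout.

**Assumption 2.1.** The set $X^*$ is nonempty. The function $f$ is convex and $\mathcal C^2$, and the diagonal blocks of its Hessian satisfy $\nabla^2_{ii}f\preceq I$.

The sweep $x^+=H(y)$ is defined by

$$x_i^+=\operatorname{prox}_{g_i}\!\big(y_i-\nabla_if(x_1^+,\dots,x_{i-1}^+,y_i,\dots,y_N)\big),\qquad i=1,\dots,N.\tag{4}$$

Its fixed points are the minimizers of $F$.

The unit step size is only a normalization. A sweep with positive definite block metrics $D_i\succeq\nabla_{ii}^2f$ takes the form (4) in the variables $D_i^{1/2}x_i$. This covers the step size $\beta<1/L_f$ of [1], blockwise step sizes, and exact block minimization for a quadratic $f$ with invertible diagonal blocks. Consecutive coordinates that do not interact in $f$ can be merged into one block. In a multicolor ordering, $N$ is therefore the number of colors.

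**Lemma 2.2.** *Let $f$ be quadratic with Hessian $A$. Let $U$ be the block upper triangular part of $A$, diagonal included, and put $M:=I-U$.*

*(i) We have $\|M\|\le N$, $\|M+A\|\le N$, and $\langle Mv,v\rangle+\frac12\|v\|_A^2\ge\frac12\|v\|^2$ for all $v$.*

*(ii) If $x^+=H(y)$, then for all $z$,*

$$F(z)\ge F(x^+)+\langle M(x^+-y),x^+-z\rangle+\tfrac12\|x^+-z\|_A^2.\tag{5}$$

*(iii) For all $y$, $\|H(y)-y\|\le2N\,d(y)$.*

*Proof.* (i) Since $A\succeq0$ and $A_{ii}\preceq I$, every block of $M$ and of $M+A$ has norm at most $1$. Moreover, $M+M^T+A=2I-\operatorname{diag}(A_{ii})\succeq I$.

(ii) The gradient in (4) equals $\nabla_if(x^+)+\sum_{j\ge i}A_{ij}(y_j-x_j^+)$. Hence $M(y-x^+)-\nabla f(x^+)$ is a subgradient of $\sum_i g_i$ at $x^+$. Add the subgradient inequality to the exact Taylor expansion of $f$ at $x^+$.

(iii) Let $z$ be the minimizer nearest to $y$, and put $u=y-x^+$ and $e=y-z$. By (5) and (i),

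$$0\ge\langle Mu,u-e\rangle+\tfrac12\|u-e\|_A^2\ge\tfrac12\|u\|^2-\langle(M+A)u,e\rangle\ge\tfrac12\|u\|^2-N\|u\|\|e\|.\qquad\square$$

### 2.2 Anderson acceleration and extrapolation methods

Given past points $y^j$ with residuals $r^j=H(y^j)-y^j$, an *Anderson step* returns $\sum_j\alpha_jH(y^j)$, where $\alpha$ minimizes $\|\sum_j\alpha_jr^j\|$ subject to $\sum_j\alpha_j=1$. We work with the following larger class.

**Definition 2.3 (Extrapolation method).** Put $\mathcal A_0=\{x^0\}$. At step $k$, an *extrapolation method* chooses $y^k\in\mathcal A_k$ and sets $\mathcal A_{k+1}=\operatorname{aff}(\mathcal A_k\cup\{H(y^k)\})$. Its output after $k$ sweeps is a point $x^k\in\mathcal A_k$. All choices may be random and may depend on full knowledge of $F$.

The class contains Anderson acceleration with any memory, damping, regularization or restart rule, and with a fallback to plain sweeps. It also contains Nesterov, heavy-ball and Halpern iterations applied to $H$.

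### 2.3 A fractional momentum kernel

Inequality (5) describes a sweep as a proximal point step with the nonsymmetric metric $M$. We now construct a momentum kernel that is compatible with every such $M$. Put $c:=(N-1)^{N-1}/N^N$, so that $1/c\le eN$. Let $q(\zeta)=\sum_{j\ge0}q_j\zeta^j$ be the power series determined by

$$q=1-t\,q^N,\qquad t=t(\zeta):=\frac{4c\,\zeta}{(1-\zeta)^2}.\tag{6}$$

This is the Fuss–Catalan generating function evaluated at $-t$. We have $q_0=1$, and comparing coefficients in (6) gives each real number $q_j$ from $q_0,\dots,q_{j-1}$. For $N=2$ the solution is $q=1-\zeta$, which corresponds to ordinary momentum. For $N=3$ it begins $1-\frac{16}{27}\zeta-\frac{32}{243}\zeta^2$.

**Lemma 2.4.** *The function $q$ extends holomorphically to $\mathbb C\setminus\{\zeta\in\mathbb R:|\zeta|\ge1\}$. For $|\zeta|<1$, the following hold.*

*(i) The Hermitian $N\times N$ matrix $\Gamma(\zeta)$, with entries $1$ on the diagonal and $1-q(\zeta)$ above it, is positive definite.*

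*(ii) We have $|1-q(\zeta)|\le|\zeta|$ and $|q(\zeta)|\le e^{1/4}|1-\zeta|^{\nu}$.*

*Proof.* The implicit function theorem shows that $q$ is holomorphic near $0$. For $t\ne0$, the polynomial $tq^N+q-1$ can have a multiple root only at $q=N/(N-1)$, and this is a root exactly when $t=-c$. The latter happens only at $\zeta=-1$. So the roots are finite and simple for $\zeta\notin\{0,\pm1\}$. Continuation along rays from $0$ gives the stated extension. By (6), $q$ never vanishes.

(i) Since $\Gamma(0)=I$ and the disc is connected, it suffices to show that $\Gamma(\zeta)$ is never singular.

Let $\zeta\in(-1,1)$. On this interval $q$ is real and avoids $0$ and $N/(N-1)$, so it lies between them. The eigenvalues of $\Gamma$ are $q$ and $N-(N-1)q$, and both are positive.

Now let $\zeta$ be nonreal. The map $t$ is injective on the disc and has real coefficients, so $t(\zeta)$ is nonreal. By (6), $q$ is nonreal too. Put $a=1-q$. The function $s\mapsto\det(\Gamma-s\mathbf 1\mathbf 1^T)$ is affine, and the matrix is triangular at $s=a$ and at $s=\bar a$. Interpolating and using $a=tq^N$, we obtain

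$$\det\Gamma=\frac{a\,\bar q^{\,N}-\bar a\,q^N}{a-\bar a}=|q|^{2N}\,\frac{t-\bar t}{\bar q-q}\ne0.$$

(ii) A $2\times2$ principal minor of $\Gamma$ gives $|1-q|<1$, and the Schwarz lemma then gives $|1-q|\le|\zeta|$. By (6),

$$|q|^N\le\frac{|1-\zeta|^2}{4c}\le\frac{eN}4|1-\zeta|^2\le e^{N/4}|1-\zeta|^2.\qquad\square$$

The next inequality takes the place of the telescoping squared distance in the usual analysis of accelerated methods. Passing from positivity on the disc to positivity in time is a standard device of control theory; see [18] for its use in optimization.

**Lemma 2.5 (Positivity).** *With $A$ and $M$ as in Lemma 2.2, all $\xi^0,\dots,\xi^{K-1}\in\mathbb R^n$ satisfy*

$$\sum_{k=0}^{K-1}\Big(\langle M(q*\xi)^k,\xi^k\rangle+\tfrac12\|\xi^k\|_A^2\Big)\ge0.$$

*Proof.* For $|\zeta|<1$, comparing blocks gives

$$W(\zeta):=qM+\bar qM^T+A=2\operatorname{Re}(q)\,\operatorname{diag}(I-A_{ii})+[\Gamma_{ij}A_{ij}]_{i,j=1}^N.$$

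The first term on the right is positive semidefinite, because $\operatorname{Re}q>0$ by Lemma 2.4(ii). The second is positive semidefinite by Lemma 2.4(i) and the Schur product theorem. Put $\Xi(\varphi)=\sum_k\xi^ke^{\mathrm ik\varphi}$. For $0<r<1$,

$$0\le\frac1{2\pi}\int_0^{2\pi}\Xi(\varphi)^*W(re^{\mathrm i\varphi})\,\Xi(\varphi)\,d\varphi=\sum_{k<K}\Big(2\sum_{j\le k}q_jr^j\langle M\xi^{k-j},\xi^k\rangle+\|\xi^k\|_A^2\Big).$$

Let $r\uparrow1$. $\square$

## 3 Globally accelerated proximal coordinate descent algorithm

For $k\ge0$, define

$$\theta_k=\frac5{k+5},\qquad b_k=\frac{k+1}{\theta_k},\qquad\sigma_k=(k+1)^{-\nu}.$$

The algorithm uses real weights $\hat q_j$ with $\hat q_0=1$. The default is $\hat q=q$. We allow approximations in order to limit the memory.

> **Algorithm 1** (Fractional momentum for PCD). Given $x^0\in\mathbb R^n$, repeat for $k=0,1,\dots$
>
> 1. Set $a^k=(1-\theta_k)x^k+\theta_kx^0$.
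> 2. Set $y^k=a^k-\dfrac1{b_k(1+\sigma_k)}\displaystyle\sum_{j=1}^k\hat q_j\,p^{k-j}$.
> 3. Perform one sweep and set $p^k=b_k\,(H(y^k)-a^k)$.
> 4. Choose any $x^{k+1}$ with $F(x^{k+1})\le F(H(y^k))$.

The simplest choice in Step 4 is $x^{k+1}=H(y^k)$. One may also take the point with the lowest objective value among $H(y^k)$, $x^k$, and an Anderson step built from the stored pairs $(y^j,H(y^j))$. Both choices give extrapolation methods with one sweep per iteration, and the only problem parameter they use is $N$.

The weighting by $\theta_k$ and the freedom in Step 4 follow Nesterov-type methods [14, 19]. The pull toward $x^0$ is Halpern's anchoring [20]. Fractional derivatives have been inserted into gradient dynamics before, for example in [21]. Here the order $2/N$ is dictated by the number of blocks.

**Theorem 3.1.** *Consider problem (1) with quadratic $f$. Let $K\ge1$ and suppose that*

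$$\sum_{j=1}^{K-1}|\hat q_j-q_j|\le\frac1{4NK}.\tag{7}$$

*Then, for every $x^0\in\mathbb R^n$ and $x^*\in X^*$, Algorithm 1 satisfies*

$$F(x^K)-F^*\le\frac{540\,\|M(x^0-x^*)\|^2}{K^{1+2/N}}\le\frac{540\,N^2\|x^0-x^*\|^2}{K^{1+2/N}}.$$

*In particular, with $\hat q=q$ this holds for all $K$ simultaneously.*

*Proof.* Put

$$u=x^0-x^*,\quad\delta_k=F(x^k)-F^*,\quad h_k=k+1,\quad\xi^k=p^k+h_ku,\quad w_k=(1+\sigma_k)b_k^2.$$

*Step 1: one sweep.* Let $z^k=(1-\theta_k)x^k+\theta_kx^*=a^k-\theta_ku$. Steps 2 and 3 of the algorithm give

$$b_k\big(H(y^k)-z^k\big)=\xi^k,\qquad b_k(1+\sigma_k)\big(H(y^k)-y^k\big)=(\hat q*p)^k+\sigma_kp^k.$$

Apply (5) with $y=y^k$ and $z=z^k$, multiply by $w_k$, and use $F(x^{k+1})\le F(H(y^k))$. This yields

$$w_k\big(F(z^k)-F^*\big)-w_k\delta_{k+1}\ge S_k:=\big\langle M[(\hat q*p)^k+\sigma_kp^k],\xi^k\big\rangle+\frac{1+\sigma_k}2\|\xi^k\|_A^2.$$

We have $z^0=x^*$, and convexity gives $F(z^k)-F^*\le(1-\theta_k)\delta_k$ for $k\ge1$. Also $(1-\theta_k)w_k\le w_{k-1}$ for $k\ge1$, because $\sigma_k$ decreases and $(k+5)(k+1)^2\le k(k+4)^2$. Summation therefore gives

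$$w_{K-1}\delta_K\le-\sum_{k<K}S_k.\tag{8}$$

*Step 2: positivity.* Substitute $p^k=\xi^k-h_ku$ and put $\eta_k=(\hat q*h)_k+\sigma_kh_k$. Then

$$\begin{aligned}S_k={}&\Big[\langle M(q*\xi)^k,\xi^k\rangle+\tfrac12\|\xi^k\|_A^2\Big]+\sigma_k\Big[\langle M\xi^k,\xi^k\rangle+\tfrac12\|\xi^k\|_A^2\Big]\\&+\big\langle M((\hat q-q)*\xi)^k,\xi^k\big\rangle-\eta_k\langle Mu,\xi^k\rangle.\end{aligned}$$

The first terms have a nonnegative sum by Lemma 2.5. The second term is at least $\sigma_k\|\xi^k\|^2/2$ by Lemma 2.2(i). For the third, we use Young's convolution inequality, (7), $\|M\|\le N$, and $\sigma_k\ge1/K$ for $k<K$. Its sum has absolute value at most

$$\frac1{4K}\sum_{k<K}\|\xi^k\|^2\le\frac14\sum_{k<K}\sigma_k\|\xi^k\|^2.$$

Hence (8) implies

$$w_{K-1}\delta_K\le\sum_{k<K}\Big(|\eta_k|\,\|Mu\|\,\|\xi^k\|-\frac{\sigma_k}4\|\xi^k\|^2\Big)\le\|Mu\|^2\sum_{k<K}\frac{\eta_k^2}{\sigma_k}.\tag{9}$$

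*Step 3: the scalar sum.* The sequence $q*h$ has generating function $q(\zeta)/(1-\zeta)^2$. Let $r=1-1/K$. On the circle $|\zeta|=r$, Lemma 2.4(ii) and $\nu\le1$ give

$$\frac{|q(\zeta)|^2}{|1-\zeta|^4}\le e^{1/2}|1-\zeta|^{2\nu-4}\le e^{1/2}K^{2-2\nu}|1-\zeta|^{-2}.$$

The mean of $|1-\zeta|^{-2}$ over this circle is $(1-r^2)^{-1}\le K$. Moreover, $r^{2k}\ge e^{-2}$ for $k<K$. Parseval's identity thus yields

$$\sum_{k<K}(q*h)_k^2\le e^{5/2}K^{3-2\nu}.$$

By (7), $|((\hat q-q)*h)_k|\le h_k/(4NK)\le\sigma_kh_k/8$. So $|\eta_k|\le|(q*h)_k|+\frac98\sigma_kh_k$. We also have $1/\sigma_k\le K^\nu$ and $\sum_{k<K}\sigma_kh_k^2\le K^{3-\nu}$. The triangle inequality in $\ell_2$ now gives

$$\sum_{k<K}\frac{\eta_k^2}{\sigma_k}\le\big(e^{5/4}+\tfrac98\big)^2K^{3-\nu}\le21.6\,K^{3-\nu}.$$

Insert this into (9) and use $w_{K-1}\ge K^4/25$. $\square$

Restarting turns this estimate into a linear rate.

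**Corollary 3.2.** *Let $f$ be quadratic, let $F(x^0)<\infty$, and suppose that (3) holds on $\{F\le F(x^0)\}$. In Step 4, require also that $F(x^{k+1})\le F(x^k)$. Restart Algorithm 1 every*

$$K=\big\lceil(4320N^2/\mu)^{N/(N+2)}\big\rceil$$

*sweeps. Then each run divides $F-F^*$ by at least $4$.*

*Proof.* Theorem 3.1 and (3) give $F(x^K)-F^*\le\frac\mu8d(x^0)^2\le\frac14(F(x^0)-F^*)$. $\square$

Step 2 appears to require the whole history. It can be compressed by a sum of exponentials, as is customary in fast convolution algorithms [22].

**Proposition 3.3 (Limited memory).** *For every $K$, there are weights satisfying (7) with which Steps 1–3 need only $O(\log^2(NK))$ stored vectors, and as many vector operations per sweep.*

*Proof.* Let $|\zeta|\ge1$, so that $|t|\ge c/|\zeta|$. If $|q|\ge1$, then (6) gives $|t||q|^2\le|1-q|\le2|q|$. In either case, $|q(\zeta)|\le6N|\zeta|$.

For $j\ge2$, we may therefore deform the contour in Cauchy's formula for $q_j$ onto the two cuts of Lemma 2.4. The jump of $q$ across the cuts is purely imaginary and has modulus at most $12N|\zeta|$. Substituting $s=1/\zeta$, we obtain

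$$q_j=\int_{-1}^1s^{j-2}\phi(s)\,ds\qquad(j\ge2),$$

where $\phi$ is real, independent of $j$, and satisfies $|\phi|\le2N$.

Let $L=\lceil\log_2(32N^2K^2)\rceil$. Discarding the set $1-|s|<2^{-L}$ changes the integral by at most $4N2^{-L}$. Split the rest into the $2L$ intervals given by $2^{-i-1}\le1-|s|\le2^{-i}$ and the sign of $s$, for $0\le i<L$. On each interval, replace $s^{j-2}$ by its interpolation polynomial at $L$ Chebyshev nodes.

Such an interval, of length $\ell$, lies at distance $\ell$ from the unit circle. By Cauchy's estimate, the interpolation error is at most $\ell^{-L}\cdot2(\ell/4)^L\le2^{-L}$. We thus obtain $2L^2$ real nodes $s_l$ and real coefficients $c_l$, independent of $j$, such that

$$\hat q_j:=\sum_lc_ls_l^{\,j-2}\quad\text{satisfies}\quad|\hat q_j-q_j|\le8N2^{-L}\le\frac1{4NK^2}\qquad(j\ge2).$$

With $\hat q_1=q_1$, condition (7) holds. The sum in Step 2 equals $q_1p^{k-1}+\sum_lc_lv_l^k$, where $p^{-1}=0$, $v_l^0=0$ and $v_l^{k+1}=s_lv_l^k+p^{k-1}$. $\square$

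**Remark 3.4 (Dykstra's algorithm).** Consider projecting $b$ onto the intersection of closed convex sets $C_1,\dots,C_N$. A cycle of Dykstra's algorithm is the sweep (4) with $f(x)=\frac12\|b-\sum_ix_i\|^2$ and $g_i$ the support function of $C_i$ [23]. Suppose that this dual problem has a solution $x^*$. The projection is then $u^*=b-\sum_ix_i^*$. Put $u^k=b-\sum_ix_i^k$. Inequality (5) with $y=x^*$ gives $\frac12\|u^k-u^*\|^2\le F(x^k)-F^*$. Hence Algorithm 1 achieves

$$\|u^k-u^*\|\le33\,N\,\|x^0-x^*\|\,k^{-1/2-1/N}.$$

**Remark 3.5 (Nonquadratic losses).** Let $f(x)=\ell(Bx)$, where $\ell$ is convex with $1$-Lipschitz gradient and $B_i^TB_i\preceq I$. Logistic regression has this form after scaling. The function $\ell$ is a Moreau envelope:

$$\ell(v)=\min_w\,\psi(w)+\tfrac12\|v-w\|^2,\qquad\psi=(\ell^*-\tfrac12\|\cdot\|^2)^*.$$

Adding $w$ as a first block gives a problem with quadratic coupling and $N+1$ blocks. Its sweep sets $w=By-\nabla\ell(By)$ and then performs one PCD sweep on the quadratic majorant of $f$ at $y$. The first block column of its matrix $M$ is zero. For this majorized sweep, Theorem 3.1 therefore gives the global bound

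$$F(x^k)-F^*\le540\,(N+1)^2\,d(x^0)^2\,k^{-1-2/(N+1)}.$$

## 4 Lower bounds for Anderson-type acceleration

We now show that Theorem 3.1 and Corollary 3.2 are optimal up to absolute constants. The construction uses circulant families of unit vectors whose consecutive inner products lie in a regular $N$-gon. Such families appear in the study of Bargmann invariants [24, 25]. Bounding polynomial iterations by an exterior conformal map is classical [26].

**Theorem 4.1.** *Let $N\ge2$ and $k\ge1$.*

*(i) For every $\mu\in(0,N/4]$, there are a problem (1) with quadratic $f$, $g_i=0$ and global growth (3), and a point $x^0\notin X^*$, such that every extrapolation method satisfies*

$$F(x^k)-F^*\ge\exp\!\Big(-2k\big(16\pi^2\mu/N^2\big)^{N/(N+2)}\Big)\,\big(F(x^0)-F^*\big).$$

*(ii) If $k\ge N$, there is such a problem on which every extrapolation method satisfies*

$$F(x^k)-F^*\ge\frac{N^2\,d(x^0)^2}{2400\,k^{1+2/N}}.$$

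*Proof.* We identify $\mathbb C$ with $\mathbb R^2$. Put $\omega=e^{2\pi\mathrm i/N}$, $s=\mu/N$, and

$$r=1-2s\sin^2(\pi/N)\in[\tfrac12,1),\qquad z(t)=r(1-t+t\omega)\quad(0\le t\le1).$$

*Step 1: one problem for each $t$.* Let $X$ take the values $0,1,-1$ with probabilities $1-s,s/2,s/2$. Let $Y$ be independent of $X$ and take the values $0,1$ with probabilities $1-t,t$. Let $(\rho_l)_{l=0}^{N-1}$ be the law of $X+Y$ modulo $N$. Then

$$\sum_l\rho_l\omega^l=z(t),\qquad\max_l\rho_l\le1-s.$$

The unit vectors $v_j=(\sqrt{\rho_l}\,\omega^{-jl})_l\in\mathbb C^N$ satisfy

$$v_N=v_0,\qquad v_j^*v_{j-1}=z(t),\qquad\sum_{j=1}^Nv_jv_j^*=N\operatorname{diag}(\rho).$$

Let the columns of $B_j$ be an orthonormal basis of $v_j^\perp$. Put $B=[B_1,\dots,B_N]$ and $f(x)=\frac12\|Bx\|^2$. The diagonal blocks of the Hessian are identities. Also

$$BB^*=N\big(I-\operatorname{diag}(\rho)\big)\succeq\mu I,$$

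so $B$ is surjective and (3) holds.

Updating block $j$ multiplies $Bx$ by $I-B_jB_j^*=v_jv_j^*$. Thus $H$ is linear, and $Bx=v_0$ implies $BH^m x=z(t)^{Nm}v_0$ for all $m\ge0$.

*Step 2: a polynomial inequality.* For a complex polynomial $P$ of degree at most $k$, put $\|P\|=\max_t|P(z(t)^N)|$. The polynomial $Q(w)=P((rw)^N)$ has degree at most $Nk$. By rotational symmetry, $|Q|\le\|P\|$ on the boundary of the polygon $\Pi=\operatorname{conv}\{1,\omega,\dots,\omega^{N-1}\}$.

The Schwarz–Christoffel map $\Psi$ from $\{|\zeta|>1\}$ onto $\mathbb C\setminus\Pi$ satisfies [27]

$$\Psi(1)=1,\qquad\Psi'(\zeta)=\gamma\,(1-\zeta^{-N})^{2/N},$$

where $\gamma$ is the logarithmic capacity of $\Pi$. We have $\gamma\ge\frac12$, since $\Pi=[-1,1]$ for $N=2$ and $\Pi$ contains a disc of radius $\frac12$ for $N\ge3$.

Define $\tau>0$ by $\Psi(e^{\tau/N})=1/r$. The maximum principle for $\zeta^{-Nk}Q(\Psi(\zeta))$ gives

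$$|P(1)|=|Q(1/r)|\le e^{k\tau}\|P\|.\tag{10}$$

To bound $\tau$, integrate $\Psi'$ along $\zeta=e^{u/N}$:

$$\frac{4\pi^2\mu}{N^3}\ge\frac1r-1=\frac\gamma N\int_0^\tau\big(2\sinh(u/2)\big)^{\nu}\,du\ge\frac{\tau^{1+\nu}}{4N}.$$

Hence $\tau\le(16\pi^2\mu/N^2)^{N/(N+2)}$.

*Step 3: one problem for all methods.* The polynomials of degree at most $k$ form a finite-dimensional normed space. Its dual unit ball is the convex hull of the functionals $P\mapsto\epsilon P(z(t)^N)$ with $|\epsilon|=1$. By (10), there are finitely many $t_i\in[0,1]$, unimodular $\epsilon_i$, and $\lambda_i\ge0$ with $\sum_i\lambda_i=1$, such that

$$P(1)=e^{k\tau}\sum_i\lambda_i\epsilon_iP(z(t_i)^N)\quad\text{for all such }P.\tag{11}$$

Take the direct sum of the problems for these $t_i$, grouping their $j$-th blocks into one block. Choose $x^0$ so that its $i$-th summand satisfies $Bx=\sqrt{\lambda_i}\,v_0$. Then $F^*=0$ and $F(x^0)=\frac12$.

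By induction, every point of $\mathcal A_k$ equals $P(H)x^0$ for a real polynomial $P$ of degree at most $k$ with $P(1)=1$. By (11) and the Cauchy–Schwarz inequality,

$$F(P(H)x^0)=\tfrac12\sum_i\lambda_i|P(z(t_i)^N)|^2\ge\tfrac12e^{-2k\tau}.$$

This proves (i).

For (ii), take $\mu=N^2/(16\pi^2k^{1+\nu})$, which is at most $N/4$. Then (i) and (3) give $F(x^k)-F^*\ge e^{-2}\frac\mu2d(x^0)^2$. It remains to note that $32\pi^2e^2<2400$. $\square$

Theorems 3.1 and 4.1(ii) together prove (2).

**Remark 4.2.** In these examples the diagonal blocks of the Hessian are identities. The block sweep therefore coincides with scalar cyclic coordinate descent with exact minimization. The lower bound concerns the whole class of Assumption 2.1. It does not exclude better exponents for shorter steps, or for methods that alter the sweep, such as [14–16].

## 5 Local acceleration for nonquadratic problems

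We return to the unmodified sweep (4) with a general $\mathcal C^2$ coupling. Let $\Phi(x)$ be the output of $K$ iterations of Algorithm 1 started at $x$, with $\hat q=q$ and $x^{k+1}=H(y^k)$.

We also consider restarted Anderson extrapolation, as used in [4]. One cycle computes $x^{(i)}=H^i(x)$ for $0\le i\le m+1$ and returns $\Theta(x)=\sum_{i=0}^m\alpha_ix^{(i+1)}$, where

$$\alpha\in\arg\min\Big\{\Big\|\sum_{i=0}^m\alpha_i\big(x^{(i+1)}-x^{(i)}\big)\Big\|\;:\;\sum_i\alpha_i=1,\ \sum_i|\alpha_i|\le M_\alpha\Big\}.$$

The last constraint enforces the bound on the weights that is assumed in [1, 3].

**Theorem 5.1.** *Suppose that (3) holds near $x^*\in X^*$, and let $K=\lceil(10^4N^2/\mu)^{N/(N+2)}\rceil$.*

*(i) For all $x$ near $x^*$, $d(\Phi(x))\le\frac12d(x)$.*

*(ii) Suppose also that $H$ is $\mathcal C^1$ near $x^*$. Let $m=sK$, where $s\ge\max\{1,2\log_2(5N^2/\mu)\}$ is an integer, and let $M_\alpha$ be sufficiently large in terms of $N$, $K$ and $s$. Then, for all $x$ near $x^*$, $d(\Theta(x))\le2^{-s/2}d(x)$.*

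*In both cases, repeating the cycle from a point near $x^*$ gives R-linear convergence to a minimizer, with $O(K)$ sweeps per halving of the error bound.*

*Proof.* Let $\bar x$ be the minimizer nearest to $x$, and put $d=d(x)$. The symbols $O$ and $o$ refer to $x\to x^*$ with all parameters fixed.

(i) Replace $f$ by its second-order Taylor polynomial $\bar f$ at $\bar x$, and write $\bar F,\bar H,\bar M,\bar\Phi$ for the resulting objects. The model satisfies Assumption 2.1, and $\bar x$ minimizes $\bar F$ with value $F^*$. By continuity of $\nabla^2f$, whenever $\|y-\bar x\|=O(d)$,

$$\nabla f(y)-\nabla\bar f(y)=o(d),\qquad f(y)-\bar f(y)=o(d^2).\tag{12}$$

Both $\Phi$ and $\bar\Phi$ consist of $KN$ block updates and fixed affine combinations, all of which leave $\bar x$ unchanged. Proximal mappings are nonexpansive, so induction over the updates gives

$$\bar\Phi(x)-\bar x=O(d),\qquad\Phi(x)-\bar\Phi(x)=o(d).$$

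Theorem 3.1 for $\bar F$, together with (12), gives $F(\bar\Phi(x))-F^*\le0.054\,\mu d^2+o(d^2)$. By (3), $d(\bar\Phi(x))\le d/3$ for $x$ near $x^*$. Hence $d(\Phi(x))\le d/3+o(d)\le d/2$.

(ii) For $\|y-\bar x\|=O(d)$, we claim that

$$\|H(y)-y\|\le2N\,d(y)+o(d),\qquad d(H(y))\le\frac{2N}\mu\|H(y)-y\|+o(d).\tag{13}$$

The first bound is Lemma 2.2(iii), applied to the Taylor model at the minimizer nearest to $y$. For the second, (4) and (12) give a subgradient $v=\bar M(y-H(y))+o(d)$ of $F$ at $H(y)$. Convexity and (3) then give $\frac\mu2d(H(y))^2\le\|v\|\,d(H(y))$.

Let $T=\nabla H(x^*)$. Since $H$ is $\mathcal C^1$, we have $H(y)-\bar x=T(y-\bar x)+o(d)$ for such $y$. So, uniformly over bounded weights $\alpha$ with sum $1$, the point $y_\alpha=\sum_i\alpha_ix^{(i)}$ satisfies

$$H(y_\alpha)=\sum_i\alpha_ix^{(i+1)}+o(d).\tag{14}$$

The same linearization gives

$$\Phi^s(x)=\bar x+P(T)(x-\bar x)+o(d)=y_\beta+o(d).$$

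Here $P(\lambda)=\sum_{i=0}^m\beta_i\lambda^i$ depends only on $N$, $K$ and $s$, and $P(1)=1$. Take $M_\alpha\ge\sum_i|\beta_i|$, so that $\beta$ is feasible. Then (14), the optimality of $\alpha$, (13) and part (i) yield

$$\|H(y_\alpha)-y_\alpha\|\le\|H(y_\beta)-y_\beta\|+o(d)\le2N\,2^{-s}d+o(d).$$

By (14), $\Theta(x)=H(y_\alpha)+o(d)$. The second bound in (13) now gives, for $x$ near $x^*$,

$$d(\Theta(x))\le\frac{5N^2}\mu\,2^{-s}d\le2^{-s/2}d.$$

Finally, both cycles move $x$ by $O(d(x))$, and $d$ decreases geometrically. Iterates that start close enough to $x^*$ therefore stay in the neighborhood and converge R-linearly to a point of $X^*$. $\square$

**Remark 5.2.** Part (i) allows degenerate and non-isolated minimizers. The smoothness of $H$ required in part (ii) is what [1] derives from active manifold identification. The examples of Theorem 4.1(i) are invariant under scaling of $x^0$, so they also apply arbitrarily close to a minimizer. For $\mu\le N/4$, the order of $K$ is therefore optimal in both parts.

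## 6 Conclusions

For nonsmooth convex problems with quadratic coupling, extrapolation of cyclic PCD sweeps has the exact worst-case order $N^2/k^{1+2/N}$. This rate is attained from any starting point without manifold identification, and it is preserved when Anderson steps are accepted through an objective check. For general $\mathcal C^2$ couplings, the corresponding optimal linear rate holds locally under quadratic growth.

We have not determined the global rate for unmodified sweeps with nonquadratic $f$. For Anderson acceleration with a fixed sliding window, our results give only the lower bound.
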